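\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BK}{\mathbf K}
\newcommand{\BX}{\mathbf X}
\newcommand{\BY}{\mathbf Y}
\newcommand{\BM}{\mathbf M}
\newcommand{\BB}{\mathbf B}
\newcommand{\BQ}{\mathbf Q}
\newcommand{\BI}{\mathbf I}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\CO}{\mathcal O}
\newcommand{\CV}{\mathcal V}

\title{\bf Necessity of Kernel Packets: A Classification of the Correlations\\ with an Exact Linear-Time Gaussian Process Likelihood}
\author{Claude}
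\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stationary correlation functions allow the Gaussian process likelihood to be evaluated exactly in linear time on scattered designs. Under an analyticity condition met by the standard families, this is possible if and only if the input is one-dimensional and the correlation admits the kernel packets of Chen, Ding and Tuo. In all other cases, and so for every such correlation in two or more dimensions, an exact algorithm needs $\Omega(n\log n)$ operations, even when the points are already sorted. The bound rises to $\Omega(n^2)$ for Gaussian correlations, for Mat\'ern correlations whose smoothness is not a half-integer, and for all isotropic Mat\'ern correlations in two or more dimensions. No hardness conjecture is assumed. The bounds hold for algebraic computation trees that may also evaluate the correlation and finitely many special functions at the design points. The multi-dimensional case rests on a result of separate interest: the determinant of an $N\times N$ matrix with at most three non-zero entries per row requires $\Omega(N\log N)$ arithmetic operations.
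\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian process (GP) regression is a standard tool in computer experiments, spatial statistics and machine learning. Fitting the model to $n$ observations calls for a linear solve and a determinant with a dense $n\times n$ matrix, at a cost of $\CO(n^3)$ operations by the Cholesky decomposition. Most scalable methods lower this cost by accepting an approximation error.

\citet{CDT22} obtained linear time with no approximation. For a one-dimensional Mat\'ern correlation with half-integer smoothness $\nu$, they combine $2\nu+2$ translates of the correlation into a compactly supported function, the \emph{kernel packet} (KP), and this turns the problem into a banded one. They also met two limits. Gaussian correlations and the remaining Mat\'ern correlations have no KPs, and in several dimensions their algorithm needs a grid-based design.

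These limits concern one construction. They leave open whether a different exact algorithm could serve other correlations, or the scattered multi-dimensional designs that are common in practice. This work shows that, in the algebraic model of computation, both limits belong to the problem itself. Our results are the following.
\begin{itemize}
\item In one dimension, an exact linear-time likelihood exists precisely for the correlations that admit KPs.
\item In two or more dimensions, it exists for no correlation in the class we study. This includes product and additive Mat\'ern correlations with half-integer smoothness.
\item The cost is either $\CO(n)$ or $\Omega(n\log n)$, with nothing in between. It is $\Omega(n^2)$ unless the correlation has a special rational structure.
\item Sparse determinants cannot be computed in linear time.
\end{itemize}

Sections \ref{sec:review} and \ref{sec:compare} give the background and the earlier results. Section \ref{sec:theory} defines exact algorithms and states the classification. Section \ref{sec:bounds} presents the three lower bounds behind it. Extensions and open questions occupy Sections \ref{sec:ext} and \ref{sec:conc}. The published tools that we use are stated in Appendix \ref{app:tools}, and all proofs are in Appendix \ref{app:proofs}.

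\subsection{A Review on the Likelihood and Kernel Packets}\label{sec:review}

Consider a stationary GP on $\R^d$ with mean zero, variance one and correlation $K(x-x')$. The function $K$ is continuous, even and positive semidefinite, with $K(0)=1$. Let $\BY\in\R^n$ be the observations on the design $\BX=(x_1,\dots,x_n)$, and let $\BK=[K(x_i-x_j)]_{i,j=1}^n$. Prediction uses the weights $\BK^{-1}\BY$. Up to an additive constant, the log-likelihood is $-\ell/2$, where
\begin{equation}\label{eq:lik}
\ell(\BX,\BY)=\log\det\BK+\BY^T\BK^{-1}\BY .
\end{equation}
A likelihood with mean and variance parameters contains \eqref{eq:lik} as a special case, so lower bounds for \eqref{eq:lik} apply to it too.

\begin{definition}\label{def:kp}
A one-dimensional correlation $K$ \emph{admits KPs} if there is an integer $k$ such that, for all $a_1<\dots<a_k$, some non-zero function $\sum_{j=1}^kA_jK(\cdot-a_j)$ vanishes outside $[a_1,a_k]$.
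\end{definition}

\citet{CDT22} ask that the support be all of $[a_1,a_k]$. We keep only the inclusion, which is the property that produces banded matrices.

\subsection{Comparisons with Existing Results}\label{sec:compare}

Table \ref{tab:summary} places the new bounds next to standard exact methods.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|c|}
\hline
Correlation & $d$ & Exact method & Lower bound here\\ \hline
Mat\'ern, half-integer $\nu$ & $1$ & KP or state space, $\CO(n)$ & \\
Mat\'ern, any other $\nu$ & $1$ & dense factorization & $\Omega(n^2)$\\
Gaussian & $\ge1$ & dense factorization & $\Omega(n^2)$\\
Isotropic Mat\'ern, any $\nu$ & $\ge2$ & dense factorization & $\Omega(n^2)$\\
Hyperbolic secant & $1$ & Cauchy solver, $\CO(n\log^2n)$ & $\Omega(n\log n)$\\
Product Mat\'ern, half-integer $\nu$ & $\ge2$ & KP, $\CO(n)$ on full grids & $\Omega(n\log n)$\\ \hline
\end{tabular}
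\caption{Exact evaluation of the likelihood. The lower bounds are for scattered designs.}\label{tab:summary}
\end{table}

\noindent\textbf{Exact linear-time methods}: In one dimension, linear time is reached by Kalman filtering \citep{HS10}, by semiseparable factorization \citep{FM17} and by KPs. \citet{DTZ24} derive KPs from state-space models. The positive half of our classification is therefore essentially known. Our contribution is the converse.

\smallskip
\noindent\textbf{Scattered multi-dimensional data}: \citet{ZCD23} use KPs for additive models, and \citet{DTZ24} define KPs for additive and product kernels on scattered points. \citet{LWG25} multiply a product Mat\'ern matrix by a vector exactly in $\CO(n\log^{d-1}n)$ operations after sorting, and treat the likelihood by iterative and stochastic methods. Theorem \ref{thm:III} shows that no development of these ideas, within our model, gives an exact $\CO(n)$ likelihood on all designs.

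\smallskip
\noindent\textbf{Lower bounds for kernel methods}: \citet{BIS17} prove nearly quadratic hardness of kernel ridge regression, assuming the strong exponential time hypothesis and a dimension that grows with $n$. \citet{FWY19} bound the number of matrix entries that an algorithm must query. In our setting the kernel and the dimension are fixed, the algorithm sees the points, and the bounds are unconditional.

\smallskip
\noindent\textbf{Algebraic complexity}: Our $n\log n$ bounds use the degree method of \citet{S73} and the differentiation theorem of \citet{BS83}. For sparse matrices, superlinear lower bounds are known for restricted methods, such as Gaussian elimination \citep{LRT79} and multilinear formulas \citep{BCV26}. We know of no earlier superlinear bound for sparse determinants with unrestricted arithmetic.

\smallskip
\noindent\textbf{Approximate methods}: Linear or nearly linear cost is available for many more kernels once an error is allowed; see \citet{L21} and \citet{SSO21}. Our results do not constrain such methods.

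\section{Theory of Exact Algorithms}\label{sec:theory}

\subsection{Definition of Exact Algorithms}

Let $D=(0,1)^d$. For a sign vector $s\in\{+,-\}^d$, define the orthant
$O_s=\{z:0<s_kz_k<1\text{ for }k=1,\dots,d\}$.
We assume the following throughout.

\begin{condition}\label{cond}
The function $K$ is real analytic on each $O_s$. The matrix $\BK$ is non-singular whenever there is a coordinate in which the design points take distinct values.
\end{condition}

Nothing beyond continuity is asked at the origin or across the coordinate hyperplanes. The unit of length is arbitrary, so analyticity is needed only near the origin. The condition covers the Mat\'ern, Gaussian, power exponential, rational quadratic and Wendland families, in isotropic, product and additive form.

We call a design in $D$ \emph{scattered} if its points take distinct values in every coordinate. Our model is the algebraic computation tree \citep{B83}, enlarged by the function evaluations that GP algorithms need.

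\begin{definition}\label{def:alg}
An \emph{exact algorithm} has a finite \emph{library} of real analytic functions, each defined on some power $D^k$. For every $n$, and every way of ordering $n$ points in the $d$ coordinates, it has a finite tree whose steps are of four kinds:
\begin{enumerate}
\item load a real constant, or apply $+,-,\times,\div$ or $\sqrt{\ \ }$ to inputs or earlier values;
\item branch on the sign of a value;
\item evaluate $K(x_i-x_j)$;
\item evaluate $\phi(x_{i_1},\dots,x_{i_k})$ for a function $\phi$ in the library.
\end{enumerate}
The output has the form $g_0+\sum_lc_l\log|g_l|$, with computed values $g_l$ and constants $c_l$, and each logarithm counts as a step. The output must equal \eqref{eq:lik} for every scattered design and every $\BY$. The \emph{time} $T(n)$ is the largest number of steps on a design with at most $n$ points.
\end{definition}

The library is the same for all $n$, but the trees and their constants are arbitrary. In particular, sorting is free, and so is any preprocessing that depends only on $K$, $n$ and the orderings. The exponentials in the KP equations and the transition matrices of a Kalman filter are library functions. All methods in Table \ref{tab:summary} use only the above steps.

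\subsection{Classification of Correlations}

The constants in $\CO(\cdot)$ and $\Omega(\cdot)$ may depend on $K$, $d$ and the library. An \emph{exponential polynomial} is a real-valued finite sum of terms $p(z)e^{\zeta^Tz}$, where $p$ is a polynomial and $\zeta\in\C^d$.

\begin{theorem}\label{thm:main}
Suppose that $d\ge2$, or that $d=1$ and $K$ is not an exponential polynomial on $(0,1)$. Then every exact algorithm has $T(n)=\Omega(n\log n)$.
\end{theorem}

Theorem \ref{thm:main} leads to the converse of the KP method.

\begin{theorem}\label{thm:class}
If $d=1$, assume in addition that $K$ is analytic on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item There is an exact algorithm with $T(n)=\CO(n)$.
\item There is an exact algorithm with $T(n)=o(n\log n)$.
\item $d=1$ and $K$ admits KPs.
\item $d=1$ and $K(t)=p(|t|)$ for an exponential polynomial $p$.
\end{enumerate}
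\end{theorem}

\begin{remark}
For integrable $K$, Part 4 says that the spectral density is rational. This is the classical condition for a finite-dimensional state-space representation \citep{D44}. Thus KPs and state-space models cover the same correlations, and no exact linear-time method covers more.
\end{remark}

\section{Lower Bounds for Exact Algorithms}\label{sec:bounds}

We prove Theorem \ref{thm:main} by dividing the correlations into three types. A function on a product $U\times V$ of open boxes has \emph{finite rank} if it is a finite sum $\sum_la_l(x)b_l(y)$ with analytic factors.

\begin{definition}
$K$ is \emph{split-rational} on $O_s$ if there are open boxes $U,V$ with $U-V\subset O_s$, and finite-rank functions $\Delta\not\equiv0$ and $\Lambda$, such that $K(x-y)\Delta(x,y)=\Lambda(x,y)$ on $U\times V$.
\end{definition}

An exponential polynomial is split-rational with $\Delta=1$. So each $K$ is of exactly one type:
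\begin{itemize}
\item \emph{Type I}: it fails to be split-rational on some orthant.
\item \emph{Type II}: it is split-rational on every orthant, and is not an exponential polynomial on some orthant.
\item \emph{Type III}: it is an exponential polynomial on every orthant.
\end{itemize}

\subsection{Correlations without Rational Structure}

For Type I, an entry of $\BK$ cannot be obtained by arithmetic from quantities that each involve at most one of its two points. The algorithm must then pay for a constant fraction of the pairs.

\begin{theorem}\label{thm:I}
If $K$ is of Type I, every exact algorithm has $T(n)=\Omega(n^2)$.
\end{theorem}

\begin{proposition}\label{prop:examples}
The following correlations are of Type I:
\begin{enumerate}
\item one-dimensional Mat\'ern correlations with $\nu$ not a half-integer, and product correlations with such a factor;
\item isotropic Mat\'ern correlations with $d\ge2$ and any $\nu>0$;
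\item Gaussian correlations with any $d$.
\end{enumerate}
\end{proposition}

Hence the two families for which \citet{CDT22} ruled out KPs have no exact subquadratic algorithm.

\subsection{Rational Correlations of Infinite Rank}

The other two bounds use the \emph{degree} of a family of functions, which is the degree of the variety defined by their polynomial relations (Appendix \ref{app:tools}). We show that $T$ steps produce degree at most $2^{\CO(T+n)}$, even with a library. For Type II, some combination of $n/2$ translates of $K$ has degree at least a fixed power of $n$. Its values at the other $n/2$ points then have degree $n^{\Omega(n)}$, as in the bound of \citet{S73} for evaluating a polynomial at many points.

\begin{theorem}\label{thm:II}
If $K$ is of Type II, every exact algorithm has $T(n)=\Omega(n\log n)$.
\end{theorem}

\begin{remark}
For Type II as a class, this is sharp up to a factor $\log n$. The correlation $\operatorname{sech}(x-y)=2e^xe^y/(e^{2x}+e^{2y})$ gives a scaled Cauchy matrix, for which \eqref{eq:lik} costs $\CO(n\log^2n)$ operations by fast polynomial arithmetic \citep{P01}.
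\end{remark}

\subsection{Sparse Determinants and Multi-dimensional Designs}

Type III contains the product and additive Mat\'ern correlations with half-integer smoothness. The previous arguments say nothing about them, because $K(x-y)$ has finite rank on each orthant. The obstruction lies in the determinant.

Let $E=\{1,\dots,N\}\times\{1,2,3\}$. A \emph{pattern} is a map $\gamma:E\to\{1,\dots,N\}$. Given variables $\mu=(\mu_e)_{e\in E}$, form the $N\times N$ matrix $\BM(\mu)$ by adding $\mu_e$ to position $(i,\gamma(e))$ for each $e=(i,k)$. Every row has at most three non-zero entries. If $\det\BM\not\equiv0$, put
\begin{equation}\label{eq:Gamma}
\Gamma_e(\mu)=\frac{\partial\log|\det\BM|}{\partial\mu_e}=(\BM^{-1})_{\gamma(e),i}.
\end{equation}

\begin{theorem}\label{thm:sparse}
There is an absolute constant $c>0$ such that, for every large $N$, some pattern has $\det\BM\not\equiv0$ and $\deg(\mu,\Gamma(\mu))\ge N^{cN}$. For this pattern, computing $\det\BM(\mu)$ on any non-empty open set of inputs takes $\Omega(N\log N)$ steps of kinds 1 and 2.
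\end{theorem}

The proof compares two volumes. Multiply about $m^2/32$ rotations of $\R^m$ in random coordinate planes. As a function of the angles, the product has a Jacobian with order $m^2$ singular values that are at least one. Its values, however, lie in a ball of radius $\sqrt m$, and such a ball has volume $m^{-\Omega(m^2)}$ in a space of dimension of order $m^2$. Some value must therefore have $m^{\Omega(m^2)}$ preimages. Finally, the product is a block of the inverse of a sparse matrix of size $\CO(m^2)$.

To pass to GP regression, we encode the pattern in the orderings of $10N$ points in the first two coordinates. With the orderings fixed, $\det\BK$ is an analytic function of the points. We continue it analytically to configurations in which half of the points coincide, and there it becomes $(\det\BM)^2$ times explicit factors (Lemma \ref{lem:gadget}).

\begin{theorem}\label{thm:III}
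If $K$ is of Type III and $d\ge2$, every exact algorithm has $T(n)=\Omega(n\log n)$. This holds even if only $\log\det\BK$ is required.
\end{theorem}

\begin{remark}
The proof uses correctness only on one arbitrarily small open set of designs with the prescribed orderings. That set can consist of jittered Latin hypercube designs.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Noisy Data}

Replace $\BK$ in \eqref{eq:lik} by $\BK+\eta\BI$. Theorems \ref{thm:I} and \ref{thm:II} hold for every fixed $\eta\ge0$, because their proofs are unaffected by a change of the diagonal. In parameter estimation $\eta>0$ is an input of the algorithm, and then Theorem \ref{thm:III} holds as well. In its proof, one includes $\eta$ in the family $f_1$ and gives it the value $0$ when applying Lemma \ref{lem:calculus}. The recursion in Appendix \ref{app:class} only needs $\eta$ added to each $\delta_i$. So Theorem \ref{thm:class} is unchanged for noisy data with the noise level as an input.

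\subsection{Prediction Weights}

The proofs of Theorems \ref{thm:I} and \ref{thm:II} use the likelihood only through $\nabla_\BY\ell=2\BK^{-1}\BY$. Both bounds therefore apply to an algorithm that returns just the prediction weights. For Type III with $d\ge2$, our argument needs the determinant, and we have no superlinear bound for the weights alone.

\section{Conclusions and Discussion}\label{sec:conc}

We have shown that kernel packets mark the exact reach of linear-time likelihood evaluation on scattered designs, for the correlations of Theorem \ref{thm:class}. Beyond that reach, a linear-time method must approximate or must restrict the design, as the grid-based KP algorithms do.

Several questions remain open. Theorem \ref{thm:III} is a worst-case bound; we do not know whether it holds for random orderings, or whether its order is sharp. Our model applies special functions to design points, and the proofs do not cover arbitrary special functions of intermediate values. The one-dimensional classification omits correlations with further break points, such as compactly supported piecewise polynomials on an interval longer than their support. Finally, the results are asymptotic and concern exact arithmetic. Lower bounds that grow with a prescribed finite precision would need additional ideas.

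\appendix
\section{Degrees, Derivatives and Volumes}\label{app:tools}

By a meromorphic function we mean a quotient of real analytic functions on a connected open set. For a family $f=(f_1,\dots,f_p)$ of such functions, let $\CV(f)\subset\C^p$ be the common zero set of all polynomials $P$ with $P(f)\equiv0$. This is an irreducible variety, and its dimension is the transcendence degree of $f$. It does not change when the domain is shrunk. Families in disjoint sets of variables give the product of their varieties.

We write $\deg f=\deg\CV(f)$. The degree of a reducible algebraic set is the sum of the degrees of all its irreducible components, so it bounds the number of isolated points.

\begin{lemma}[\citealp{H83}; \citealp{BCS97}, Chapter 8]\label{lem:bezout}
For complex affine algebraic sets, $\deg(\CV\cap\mathcal W)\le\deg\CV\cdot\deg\mathcal W$ and $\deg(\CV\times\mathcal W)=\deg\CV\cdot\deg\mathcal W$. The closure of a linear image of $\CV$ has degree at most $\deg\CV$. An irreducible hypersurface has the degree of its irreducible equation.
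\end{lemma}

\begin{lemma}[\citealp{BS83}, in reverse-differentiation form]\label{lem:BS}
Suppose that a branch-free program computes a function in $T$ differentiable steps, each with a bounded number of arguments. Given the partial derivatives of the individual steps, $\CO(T)$ further arithmetic operations compute the whole gradient.
\end{lemma}

\begin{lemma}[Area formula; \citealp{F69}, Theorem 3.2.3]\label{lem:area}
If $F:\R^r\to\R^r$ is Lipschitz and $A$ is measurable, then
$\int_A|\det DF(\theta)|\,d\theta=\int_{\R^r}\#\{\theta\in A:F(\theta)=z\}\,dz$.
\end{lemma}

\section{Technical Proofs}\label{app:proofs}

\subsection{The Degree of a Computation}

\begin{lemma}\label{lem:path}
Every non-empty open set of inputs with fixed orderings contains an open box on which the algorithm follows one path and all computed values are analytic.
\end{lemma}

\begin{proof}
Follow the tree from its root. At a branch or a square root, the argument is analytic on the current box. If it vanishes identically, the outcome is constant. Otherwise, shrink the box until the argument has a constant non-zero sign. Divisors do not vanish on the inputs that reach them, and steps of kinds 3 and 4 are analytic because the orderings are fixed. The tree is finite, so the process ends.
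\end{proof}

On such a box the algorithm is a branch-free program, in which we replace square roots of zero by the constant $0$. The derivatives of arithmetic steps, square roots and logarithms cost $\CO(1)$ operations each, so Lemma \ref{lem:BS} applies.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item Removing functions from a family does not increase its degree.
\item If $g$ is transcendental over $\R(f)$, then $\deg(f,g)=\deg f$. If $P(f,g)\equiv0$ for a polynomial $P$ of degree $\delta$, and $P(f,\cdot)$ is not the zero polynomial, then $\deg(f,g)\le\delta\deg f$.
\item Let $f_1,f_2$ be families with $\CV(f_1,f_2)=\CV(f_1)\times\CV(f_2)$, and let $R$ be a rational map with common denominator $H$. If $w$ is a real point of $\CV(f_1)$ and $H(w,f_2)\not\equiv0$, then
\[\deg\big(f_2,R(w,f_2)\big)\le\deg\big(f_1,f_2,R(f_1,f_2)\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
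Part 1 is a linear projection. In Part 2, a transcendental $g$ gives $\CV(f,g)=\CV(f)\times\C$. In the other case, $(\CV(f)\times\C)\cap\{P=0\}$ has dimension at most $\dim\CV(f)$ and contains $\CV(f,g)$. So $\CV(f,g)$ is one of its components, and Lemma \ref{lem:bezout} applies.

In Part 3, the variety on the right coincides on $\{H\ne0\}$ with the graph of $R$ over $\CV(f_1)\times\CV(f_2)$. Intersect it with the affine subspace on which the first block equals $w$. The part of the intersection in $\{H\ne0\}$ is the graph of $R(w,\cdot)$. This part is non-empty, irreducible and open in the intersection. Its closure is therefore a component, and Lemma \ref{lem:bezout} applies again.
\end{proof}

The next lemma extends Strassen's degree bound to programs with a library. The difficulty is that library values on different sets of points may satisfy algebraic relations.

\begin{lemma}\label{lem:degree}
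Fix a finite library on powers of an open box $D$. There is a constant $C$ such that the inputs and values of any branch-free program on $n$ points, with $T$ analytic steps of kinds 1 and 4, have degree at most $2^{C(T+n)}$.
\end{lemma}

\begin{proof}
Add the coordinate functions to the library, and close it under permuting and identifying arguments. Every call can then be written $\phi(x_S)$, where the index set $S$ is listed in increasing order.

We enlarge the library further, going down in the number $k$ of arguments. Let $\mathcal F_k$ be the field generated by the analytic functions on $D^k$ that omit at least one argument, so that $\mathcal F_1=\R$. Among the library functions with $k$ arguments, choose a maximal set that is algebraically independent over $\mathcal F_k$, and call its members \emph{basic}. Each of the others satisfies a non-zero polynomial equation whose coefficients are polynomials in the basic functions and in finitely many analytic functions of $k-1$ of the arguments. Add these last functions to the library and continue with $k-1$. The result is a finite library and a finite list of equations, neither depending on $n$.

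Now take all library calls on all singletons and on all non-empty subsets of the index sets used by the program. There are $\CO(T+n)$ of them. Order them by $|S|$, then by $S$, with the basic calls on each $S$ first. A non-basic call satisfies an equation of bounded degree over earlier calls.

We claim that a basic call on $S$ is transcendental over the earlier calls. Otherwise, the basic calls on $S$ satisfy a polynomial relation whose coefficients are polynomials in calls on sets $S'\not\supseteq S$, and some coefficient is a non-zero function. Freeze the points outside $S$ at values for which that coefficient remains non-zero. Each $S'$ misses an element of $S$, so all coefficients now lie in $\mathcal F_{|S|}$. This contradicts the choice of the basic functions.

By Lemma \ref{lem:calculus}, the calls have degree $2^{\CO(T+n)}$. The remaining inputs, such as $\BY$, are transcendental. Each step of kind 1 satisfies an equation of degree at most two, and so at most doubles the degree.
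\end{proof}

\subsection{Results for Split-Rational Functions}

\begin{lemma}\label{lem:exchange}
Let $\kappa$ be analytic on $U\times V$, and suppose $\kappa\Delta=\Lambda$ with finite-rank functions $\Delta\not\equiv0$ and $\Lambda$. Then there is such an identity, with the same factors in $y$, in which every factor in $x$ is a polynomial in finitely many sections $\kappa(\cdot,y)$, $y\in V$.
\end{lemma}

\begin{proof}
Write the identity as $\sum_la_l(x)b_l(y)\kappa(x,y)^{\epsilon_l}=0$ with $\epsilon_l\in\{0,1\}$. Regard it as a linear system for $(a_l)$ over the meromorphic functions on $U$, with one equation for each $y\in V$. The coefficients lie in the ring generated by the sections. Hence the solution space is spanned by solutions with entries in that ring. Choose $y_0$ with $\Delta(\cdot,y_0)\not\equiv0$. The linear form $\sum_{\epsilon_l=1}b_l(y_0)a_l$ is non-zero on the given solution, so it is non-zero on one of the spanning solutions.
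\end{proof}

Let $D_0=(0,1/2)^d$.

\begin{lemma}\label{lem:extend}
If $K$ is split-rational on $O_s$, there are finite-rank functions $\Delta_s\not\equiv0$ and $\Lambda_s$ on all of $D_0\times D_0$ such that $K(x-y)\Delta_s(x,y)=\Lambda_s(x,y)$ whenever $x-y\in O_s$.
\end{lemma}

\begin{proof}
By reflecting coordinates, assume $O_s=(0,1)^d$. Shrink $V$, and translate $U$ and $V$ together, so that $V\subset(-1/8,0)^d$. The interior $U'$ of $\{x:x-V\subset O_s\}$ is a box containing $U$ and $(0,7/8)^d$. By Lemma \ref{lem:exchange}, the factors in $x$ can be taken analytic on $U'$, and the identity extends to $U'\times V$.

Restrict $x$ to $(3/4,7/8)^d$ and apply Lemma \ref{lem:exchange} with the two variables exchanged. The factors in $y$ become analytic on $V'=(-1/8,3/4)^d$. The identity extends to the convex open set $\{(x,y)\in U'\times V':x-y\in O_s\}$. Finally, $D_0\subset U'\cap V'$.
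\end{proof}

\begin{lemma}\label{lem:rank}
Let $U,V$ be open boxes with $U-V\subset O_s$. If the functions $K(\cdot-y)$, $y\in V$, span a finite-dimensional space on $U$, then $K$ is an exponential polynomial on $O_s$.
\end{lemma}

\begin{proof}
The space is closed under pointwise limits, so it contains all derivatives of $K(\cdot-y)$ with respect to $y$. For each coordinate $k$ there is thus a non-zero polynomial $p_k$ with $p_k(\partial_k)K=0$ on an open set, and hence on $O_s$. Solving these equations one variable at a time places $K$ in the tensor product of their solution spaces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:I}]
It suffices to treat $n=2h$. Suppose $K$ is not split-rational on $O_s$, and choose boxes $U,V\subset D$ with $U-V\subset O_s$. Apply Lemma \ref{lem:path} to inputs with $x_1,\dots,x_h\in U$ and $x_{h+1},\dots,x_n\in V$. Let $T=T(n)$.

Let $\mathcal E_0$ be the field generated over $\R$ by the inputs and the results of steps of kinds 3 and 4. Let $\mathcal E$ be its extension by all computed values. Only square roots enlarge the field, so $[\mathcal E:\mathcal E_0]\le2^T$. The field $\mathcal E_0$ is closed under $\partial/\partial Y_i$, and hence so is its algebraic extension $\mathcal E$. The first derivatives of the output with respect to $\BY$ lie in $\mathcal E$. So do the entries of the Hessian $2\BK^{-1}$, and therefore those of $\BK$.

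Call a pair $i\le h<j$ \emph{untouched} if no step of kind 3 or 4 involves both points. If $k\ge2$ bounds the number of arguments of such a step, at least $h^2-k^2T$ pairs are untouched. Suppose that the entry $K(x_i-x_j)$ of an untouched pair lies in the field generated by $\mathcal E_0$ and the entries of the other pairs. Then $K(x_i-x_j)\Delta=\Lambda$, where $\Delta\not\equiv0$ and $\Lambda$ are polynomials in analytic functions that each depend on at most one of $x_i,x_j$. Freeze all other inputs so that $\Delta$ remains non-zero. Then $K$ is split-rational on $O_s$, a contradiction.

Adjoining the untouched entries to $\mathcal E_0$ one by one therefore at least doubles the degree of the extension each time. This gives $h^2-k^2T\le T$, that is, $T\ge h^2/(k^2+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Suppose $K$ is split-rational on $(0,1)^d$. In Lemma \ref{lem:extend}, fix $y$ with $\Delta_s(\cdot,y)\not\equiv0$ and put $x=y+z$. We obtain functions $H\not\equiv0$ and $G$, analytic near the origin, with
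\begin{equation}\label{eq:germ}
K(z)H(z)=G(z)\quad\text{for small }z\in(0,1)^d.
\end{equation}
For $t>0$, the Mat\'ern function is $A(t^2)+t^{2\nu}B(t^2)$ if $\nu$ is not an integer, and $A(t^2)+t^{2\nu}B(t^2)\log t$ if it is. Here $A$ and $B$ are entire and $B(0)\ne0$ \citep[Sections 10.27 and 10.31]{NIST}. Unless $\nu$ is a half-integer, this function has no Laurent expansion at $0$.

For Part 1, fix the other coordinates at small positive values for which $H$ does not vanish identically. Then \eqref{eq:germ} gives a Laurent expansion of the Mat\'ern factor, a contradiction.

For Part 2 with $\nu$ not a half-integer, argue in the same way along a ray on which $H\not\equiv0$. If $2\nu$ is odd, \eqref{eq:germ} gives $\|z\|H_1=G_1$, with $H_1\not\equiv0$ and $G_1$ analytic near the origin. Then $\|z\|^2H_1^2=G_1^2$ as power series. Comparing the homogeneous parts of lowest degree shows that $\|z\|^2$ is the square of a real rational function. This is false, because $\|z\|^2$ is irreducible over $\R$ for $d\ge2$.

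For Part 3, absorb the factors $e^{-\|x\|^2/\omega}$ and $e^{-\|y\|^2/\omega}$ to obtain $e^{2x^Ty/\omega}\Delta=\Lambda$. Two applications of Lemma \ref{lem:exchange} make $\Delta$ and $\Lambda$ finite sums of real exponentials of linear forms. The identity then holds on $\R^{2d}$. Choose $(x_0,y_0)$ with $\Delta(x_0,y_0)\neq0$. Along $(x_0+t\be_1,y_0+t\be_1)$, the ratio $\Lambda/\Delta$ grows at most exponentially as $t\to\infty$, whereas $e^{2x^Ty/\omega}$ grows faster.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:II}]
Work in $D_0$ with $n=2h$. Let $u$ be the finite family of all factors, in either variable, of the functions $\Delta_s$ and $\Lambda_s$ of Lemma \ref{lem:extend}. Add $u$ to the library. Choose $s$ such that $K$ is not an exponential polynomial on $O_s$, and boxes $U,V\subset D_0$ with $U-V\subset O_s$. Apply Lemma \ref{lem:path} with $x_1,\dots,x_h\in U$ and the other points in $V$.

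By Lemma \ref{lem:rank}, the analytic function $\det[K(x_i-x_{h+j})]_{i,j\le h}$ is not identically zero on $U^h\times V^h$. Shrink the box until this determinant and all $\Delta_{s'}(x_i,x_j)$ with $i\ne j$ have no zeros. Each entry of $\BK$ is then a rational function of $u(x_i)$ and $u(x_j)$, so a step of kind 3 can be replaced by $\CO(1)$ steps of kinds 1 and 4. Lemma \ref{lem:BS} computes $\lambda=\BK^{-1}\BY$, and Lemma \ref{lem:degree} gives
\[\deg\big(\lambda,u(x_1),\dots,u(x_n),Y_1,\dots,Y_h\big)\le2^{\CO(T+n)}.\]

We may use $(\BX,\lambda)$ as independent variables, with $\BY=\BK\lambda$. Let $y_1,\dots,y_h$ be the last $h$ points of one design in the box. For $b\in\R^h$, put $g_b=\sum_jb_jK(\cdot-y_j)$ on $U$. The map $b\mapsto g_b$ is injective, and $g_b\in\R(u)$. Apply Part 3 of Lemma \ref{lem:calculus}, fixing $\lambda=(0,b)$ and $u(x_{h+j})=u(y_j)$. The family that remains is $(u(x_i),g_b(x_i))_{i\le h}$, whose variety is $\CV(u,g_b)^h$. Let $t=(t_1,\dots,t_\rho)$ be a transcendence basis chosen from $u$. Then
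\begin{equation}\label{eq:power}
\deg(t,g_b)^h\le2^{\CO(T+n)}\quad\text{uniformly in }b\in\R^h.
\end{equation}

Let $\delta=\max_b\deg(t,g_b)$. Each $\CV(t,g_b)$ is a hypersurface defined over $\R$. Consider the set $Z$ of pairs $(b,P)$, where $P$ is a non-zero real polynomial of degree at most $\delta$ in $\rho+1$ variables and $P(t,g_b)\equiv0$. This identity is a collection of polynomial equations in $(b,P)$, one for each point of $U$, so $Z$ is semialgebraic. It projects onto $\R^h$, so $\dim Z\ge h$.

On the other hand, $P(t,\cdot)$ is a non-zero polynomial over the field of meromorphic functions, and so has at most $\delta$ roots. The projection of $Z$ to $P$ thus has finite fibers, which gives $\dim Z\le(\delta+1)^{\rho+1}$. Hence $\delta\ge h^{1/(\rho+1)}-1$. Since $\rho$ depends only on $K$, \eqref{eq:power} yields $T=\Omega(n\log n)$.
\end{proof}

\subsection{Results for Sparse Determinants}

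For $1\le a<b\le m$, let $\mathbf J_{ab}=\be_b\be_a^T-\be_a\be_b^T$. The matrices $\mathbf J_{ab}/\sqrt2$ form an orthonormal basis of the skew-symmetric matrices under the Frobenius inner product. Put $r=\lfloor m(m-1)/64\rfloor$ and $q=2r$. For a sequence $\mathbf J_1,\dots,\mathbf J_q$ of such matrices, define
\[\BQ_t=e^{\theta_t\mathbf J_t}\cdots e^{\theta_1\mathbf J_1},\qquad \BQ_0=\BI,\qquad\BQ=\BQ_q .\]
With random planes and angles this is Kac's walk. The Gram matrix in the next proof was used by \citet{PS18} to study the mixing time of that walk. We need only its second moments.

\begin{lemma}\label{lem:kac}
For large $m$, there are a sequence $\mathbf J_1,\dots,\mathbf J_q$, a set $I$ of $r$ angles, values of the other angles, a set $S$ of $r$ matrix positions, and $z\in\R^r$ with the following property. The system $\BQ_S(\theta_I)=z$ has at least $m^{\Omega(m^2)}$ solutions in $[0,2\pi)^r$ at which its Jacobian is non-singular.
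\end{lemma}

\begin{proof}
Choose the $\mathbf J_t$ independently and uniformly, and fix $\theta$. Put
\[\mathbf Z_t=\BQ^T\frac{\partial\BQ}{\partial\theta_t}=\BQ_{t-1}^T\mathbf J_t\BQ_{t-1},\qquad G_{st}=\tfrac12\langle\mathbf Z_s,\mathbf Z_t\rangle .\]
The $m^2\times q$ Jacobian of $\BQ$ has Gram matrix $2\mathbf G$, and $G_{tt}=1$. For $s<t$,
\[G_{st}=\tfrac12\langle\BQ_{t-1}\mathbf Z_s\BQ_{t-1}^T,\mathbf J_t\rangle .\]
The first argument is skew-symmetric, has norm $\sqrt2$, and is independent of $\mathbf J_t$. Parseval's identity gives $\mathbb E\,G_{st}^2=1/\binom m2$. Therefore
\[\mathbb E\|\mathbf G-\BI\|_F^2\le q^2\Big/\binom m2\le q/16 .\]

Fix a sequence for which the average of $\|\mathbf G-\BI\|_F^2$ over $\theta\in[0,2\pi)^q$ is at most $q/16$. By Markov's inequality, $\|\mathbf G-\BI\|_F^2\le q/8$ for at least half of all $\theta$. At such a $\theta$, at most $q/2$ eigenvalues of $\mathbf G$ are below $1/2$. So the Jacobian has $r$ singular values that are at least one. By the Cauchy--Binet formula, the squares of its $r\times r$ minors sum to at least one, and hence so do their absolute values.

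There are at most $2^{q+m^2}\le4^{m^2}$ minors. One of them, with rows $S$ and columns $I$, thus has mean absolute value at least $4^{-m^2}/2$. Fix the angles outside $I$ so that the same bound holds for the mean over $\theta_I$.

Since $\|\BQ\|_F^2=m$, the map $\theta_I\mapsto\BQ_S$ takes values in a ball of radius $\sqrt m$ in $\R^r$. This ball has volume at most $(2\pi em/r)^{r/2}$. Apply Lemma \ref{lem:area} to the set where the minor is non-zero. Some $z$ has at least
\[\tfrac12\,4^{-m^2}(2\pi)^r\Big(\frac{r}{2\pi em}\Big)^{r/2}\]
preimages in that set. As $r\sim m^2/64$, this number is $m^{\Omega(m^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $m=\lfloor\sqrt{N/2}\rfloor$ and take the objects of Lemma \ref{lem:kac}. In the manner of \citet{V79}, we write the product of rotations as a triangular system $\BM v=f$. Its first $m^2$ equations are
\[v_{a,1}=f_{a,1},\qquad v_{a,b}-v_{a,b-1}=f_{a,b}\qquad(1\le a\le m,\ 2\le b\le m).\]
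Initially, the \emph{current unknown} of coordinate $a$ is $v_{a,m}$. For $t=1,\dots,q$, let $\mathbf J_t=\mathbf J_{ab}$, and let $v',v''$ be the current unknowns of coordinates $a,b$. Add the equations
\[v'_t-c_tv'+s_tv''=f'_t,\qquad v''_t-s_tv'-c_tv''=f''_t,\]
and make $v'_t,v''_t$ current. Let $o(b)$ be the index of the final unknown of coordinate $b$. The system has $m^2+2q\le N$ equations, and we pad it with rows of the identity matrix.

The pattern consists of the positions used above and one more position in each row $(a,b)$, in column $o(b)$. Call this extra position $e(a,b)$. In rows with fewer than three positions, repeat the diagonal position. Give all these added positions the value zero. As $(c_t,s_t)$ vary, the resulting vectors $\mu$ form an affine subspace on which $\BM$ is unit lower triangular. In particular $\det\BM\not\equiv0$.

A unit right-hand side in row $(a,b)$ feeds the vector $\be_a$ into the rotations. So for $(c_t,s_t)=(\cos\theta_t,\sin\theta_t)$, equation \eqref{eq:Gamma} gives
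\[\Gamma_{e(a,b)}=(\BM^{-1})_{o(b),(a,b)}=\BQ_{ba}.\]

Now intersect $\CV(\mu,\Gamma)$ with the following conditions: $\mu$ lies in the above subspace; $(c_t,s_t)$ has its prescribed value for $t\notin I$; the coordinates $\Gamma_{e(a,b)}$ with $(b,a)\in S$ equal $z$; and $c_t^2+s_t^2=1$ for $t\in I$. All conditions are linear except for $r$ quadrics. Since $\det\BM=1$ on the subspace, $\CV(\mu,\Gamma)$ is exactly the graph of $\Gamma$ there. An angle is a local complex coordinate on its quadric, so each solution in Lemma \ref{lem:kac} gives an isolated point of the intersection. By Lemma \ref{lem:bezout},
\[\deg(\mu,\Gamma)\ge2^{-r}m^{\Omega(m^2)}\ge N^{cN}.\]

Finally, suppose $T$ steps compute $\det\BM$ on an open set. Lemmas \ref{lem:path} and \ref{lem:BS} give a branch-free program for $\Gamma$ with $\CO(T+N)$ steps, each of which at most doubles the degree. Hence $T=\Omega(N\log N)$.
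\end{proof}

\subsection{Results for Multi-dimensional Designs}

Let $K$ be of Type III with $d\ge2$, and let $P_s$ be the exponential polynomial on $\R^d$ that equals $K$ on $O_s$. Continuity and evenness give $P_s(0)=1$ and $P_{-s}(z)=P_s(-z)$. Let $p_k$ be the exponential polynomial with $p_k(t)=K(t\be_k)$ for $0<t<1$. Then
\begin{equation}\label{eq:axis}
P_s(t\be_k)=p_k(s_kt)\quad\text{for all }t\in\R .
\end{equation}
Indeed, this holds for $0<s_kt<1$ by continuity, and both sides are analytic.

The function $p_k$ is not even. Otherwise, the correlation matrices $[p_k(t_i-t_j)]$ of points on a short segment of the $k$th axis would have bounded rank, contrary to Condition \ref{cond}. We can therefore fix $t_0$ such that $p_+=p_1(t_0)$ and $p_-=p_1(-t_0)$ satisfy $p_+\ne p_-$ and $p_+\notin\{0,1,-1\}$.

Given a pattern $\gamma$, we now prescribe the orderings of $10N$ points. Half of them are called \emph{sources} and half \emph{probes}.

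The sources form $2N$ clusters. In each of the first two coordinates, every cluster lies entirely before the next one. The first $N$ are \emph{column clusters}. Each has two points, in the same order in both coordinates. The last $N$ are \emph{row clusters}. Row cluster $i$ has three points $(i,1),(i,2),(i,3)$. They appear in the order $1,2,3$ in the first coordinate and in the order $2,1,3$ in the second.

Among the probes, $2N$ are \emph{separators}. In the first coordinate, separator $l$ comes after cluster $l$ and before the next cluster. The other $3N$ probes are indexed by $e=(i,k)\in E$ and are placed as follows. Here ``inside $\gamma(e)$'' means between the two points of column cluster $\gamma(e)$.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
$k$ & First coordinate & Second coordinate\\ \hline
1 & between $(i,1)$ and $(i,2)$ & inside $\gamma(e)$\\
2 & inside $\gamma(e)$ & between $(i,2)$ and $(i,1)$\\
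3 & between $(i,2)$ and $(i,3)$ & inside $\gamma(e)$\\ \hline
\end{tabular}
\end{center}
In coordinates $3,\dots,d$, all probes come after all sources. The remaining choices are arbitrary.

These orderings fix the sign vector $s(i,j)$ of every difference $x_i-x_j$. For arbitrary $x_1,\dots,x_{10N}\in\R^d$, let $\widehat\BK$ be the symmetric matrix with unit diagonal and off-diagonal entries $P_{s(i,j)}(x_i-x_j)$. It is analytic everywhere, and it equals $\BK$ on designs with the prescribed orderings.

\begin{lemma}\label{lem:gadget}
In $\widehat\BK$, put every source at $0$ and every separator at $t_0\be_1$, and leave the points $x_e$, $e\in E$, free. There are non-zero functions $\alpha_e,\beta_e$, each a difference of two of the $P_s$, such that $\mu_e=-\beta_e(x_e)/\alpha_e(x_e)$ is non-constant and
\begin{equation}\label{eq:identity}
\det\widehat\BK=C_0\,\big(\det\BM(\mu)\big)^2\prod_{e\in E}\alpha_e(x_e)^2
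\end{equation}
for a constant $C_0\ne0$.
\end{lemma}

\begin{proof}
List the probes first. Since $P_s(0)=1$,
\[\widehat\BK=\begin{bmatrix}\mathbf A&\BB\\ \BB^T&\one\one^T\end{bmatrix},\qquad B_{ij}=P_{s(i,j)}(x_i),\]
with blocks of size $5N$. We first compute $\det\BB$.

By \eqref{eq:axis}, the row of separator $l$ equals $p_+$ on clusters $1,\dots,l$ and $p_-$ on the later clusters. So the separator rows are obtained from the indicator vectors of the clusters by a constant matrix, whose determinant is $p_+(p_+-p_-)^{2N-1}\ne0$. Up to this factor, we may replace them by the indicator vectors.

Next, apply the row of probe $e=(i,k)$ to a vector that sums to zero on every cluster. Denote the entries of this vector by $(z_j,-z_j)$ on column cluster $j$, and by $w_{(i,1)},w_{(i,2)},w_{(i,3)}$ on row cluster $i$. The row is constant on every cluster other than row cluster $i$ and column cluster $\gamma(e)$, so only these two contribute. Write $P_{\sigma\tau}=P_{(\sigma,\tau,+,\dots,+)}$. For $k=1$, the result is
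\[P_{+-}w_{(i,1)}+P_{--}\big(w_{(i,2)}+w_{(i,3)}\big)+(P_{++}-P_{+-})z_{\gamma(e)},\]
with all functions evaluated at $x_e$. The cases $k=2,3$ are read from the table in the same way. In each case the result is $\alpha_ew_e+\beta_ez_{\gamma(e)}$, where
\[\begin{array}{c|cc}
k&\alpha_e&\beta_e\\ \hline
1&P_{+-}-P_{--}&P_{++}-P_{+-}\\
2&P_{-+}-P_{--}&P_{++}-P_{-+}\\
3&P_{--}-P_{+-}&P_{++}-P_{+-}
\end{array}\]
Recall \eqref{eq:axis}, and that $p_1$ and $p_2$ are not even. On one of the first two axes $\alpha_e\equiv0\not\equiv\beta_e$, and on the other $\beta_e\equiv0\not\equiv\alpha_e$. So both functions are non-zero, and their ratio is not constant.

Subtracting multiples of the indicator rows thus turns row $e$ into the form $\alpha_ew_e+\beta_ez_{\gamma(e)}$. The second point of each column cluster now occurs only in the indicator row of that cluster, and we expand the determinant along these $N$ columns. What remains consists of the $3N$ forms $\alpha_ew_e+\beta_ez_{\gamma(e)}$ and the $N$ forms $\sum_kw_{(i,k)}$. Eliminating the $w_e$ leaves the Schur complement $\BM(\mu)$. Hence $\det\BB$ is a non-zero constant times $\det\BM(\mu)\prod_e\alpha_e(x_e)$.

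Wherever $\BB$ is invertible, block elimination gives
\[\det\widehat\BK=(-1)^{5N}(\det\BB)^2\big(1-\one^T\BB^{-1}\mathbf A\BB^{-T}\one\big).\]
The row of the last separator is $p_+\one^T$. So $\one^T\BB^{-1}$ is $1/p_+$ times a coordinate vector. Since $\mathbf A$ has unit diagonal, the last factor is $1-p_+^{-2}\ne0$.

The $\mu_e$ are non-constant functions of separate variables, so they are algebraically independent. If $\det\BM\not\equiv0$, then $\BB$ is invertible on a dense set, and \eqref{eq:identity} follows. Otherwise $\BB$ is always singular. A null vector $w$ of $\BB$ then has $\one^Tw=0$, so $(0,w)$ is a null vector of $\widehat\BK$, and both sides of \eqref{eq:identity} vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:III}]
It suffices to treat $n=10N$. Take the pattern of Theorem \ref{thm:sparse} and the above orderings. Set $\BY=0$ and apply Lemma \ref{lem:path}. On the resulting box, the algorithm computes $\log\det\widehat\BK$.

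Let $u$ be a basis of the space spanned by all translates of all $P_s$. This space has finite dimension and is closed under differentiation and under $z\mapsto-z$. Hence each $P_s(x-y)$, and each of its derivatives, is a bilinear form in $u(x)$ and $u(y)$. Add $u$ and the functions $P_s(x-y)$ to the library, and then add the first derivatives of all library functions. Steps of kind 3 become steps of kind 4. Lemmas \ref{lem:BS} and \ref{lem:degree} give
\[\deg\big(u(x_1),\dots,u(x_n),\nabla_\BX\log\det\widehat\BK\big)\le2^{\CO(T+n)}.\]

The gradient is a rational function of the $u(x_i)$ with denominator $\det\widehat\BK$. Let $f_1$ consist of the values of $u$ at the sources and separators, and let $f_2=(u(x_e))_{e\in E}$. Polynomial relations among the components of $u$ hold on all of $\R^d$, so $u(0)$ and $u(t_0\be_1)$ belong to $\CV(u)$. By Lemma \ref{lem:gadget}, the denominator does not vanish identically when $f_1$ takes these values. Lemma \ref{lem:calculus} now gives, for the specialized matrix,
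\[\deg\big(u(x_e),\nabla_{x_e}\log|\det\widehat\BK|\big)_{e\in E}\le2^{\CO(T+n)}.\]
This step concerns only the variety. The algorithm need not be defined at the specialized points.

For each $e$, choose a partial derivative $\partial_e$ in $x_e$ with $\partial_e\mu_e\not\equiv0$. By \eqref{eq:identity},
\[\tfrac12\,\partial_e\log|\det\widehat\BK|=\frac{\partial_e\alpha_e}{\alpha_e}+\Gamma_e(\mu)\,\partial_e\mu_e .\]
The functions $\alpha_e,\beta_e$ and their derivatives are linear forms in $u(x_e)$. So $\mu_e$ and $\Gamma_e(\mu)$ are obtained from the last family by $\CO(1)$ arithmetic operations for each $e$. Therefore $\deg(\mu,\Gamma(\mu))\le2^{\CO(T+n)}$. As the $\mu_e$ are algebraically independent, this is the degree in Theorem \ref{thm:sparse}, which is at least $N^{cN}$. We conclude that $T=\Omega(n\log n)$.
\end{proof}

\subsection{The Classification}\label{app:class}

\begin{proof}[Proof of Theorem \ref{thm:main}]
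The hypothesis excludes only Type III with $d=1$. Theorems \ref{thm:I}, \ref{thm:II} and \ref{thm:III} cover the other cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Part 1 implies Part 2. Part 2 implies Part 4 by Theorem \ref{thm:main} and analyticity on $(0,\infty)$.

Assume Part 3. Any $k$ of the functions $K(\cdot-a)$ with $a\in(-1/2,0)$ are linearly dependent on $(0,1/2)$. Lemma \ref{lem:rank} and analyticity give Part 4.

Assume Part 4, and write $p(x-y)=u(x)^Tv(y)$ with analytic $u,v:\R\to\R^r$. For $a_1<\dots<a_{2r+1}$, the $2r$ equations $\sum_jA_ju(a_j)=0$ and $\sum_jA_jv(a_j)=0$ have a non-zero solution. The function $\sum_jA_jK(\cdot-a_j)$ then vanishes on both sides of $[a_1,a_{2r+1}]$, and it is non-zero by Condition \ref{cond}. This is the construction of \citet{CDT22} and \citet{DTZ24}, and it proves Part 3.

To obtain Part 1, we use the semiseparable factorization of \citet{FM17}. Let $x_1<\dots<x_n$, $u_i=u(x_i)$ and $v_i=v(x_i)$. Starting from $\mathbf S_1=0$ and $z_1=0$, compute
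\begin{gather*}
\delta_i=1-u_i^T\mathbf S_iu_i,\qquad w_i=(v_i-\mathbf S_iu_i)/\delta_i,\qquad\varepsilon_i=Y_i-u_i^Tz_i,\\
\mathbf S_{i+1}=\mathbf S_i+\delta_iw_iw_i^T,\qquad z_{i+1}=z_i+\varepsilon_iw_i .
\end{gather*}
Let $\mathbf L$ be unit lower triangular with $L_{ij}=u_i^Tw_j$ for $i>j$. Multiplying out shows that $\BK=\mathbf L\operatorname{diag}(\delta_i)\mathbf L^T$ and $\mathbf L\varepsilon=\BY$. The pivots $\delta_i$ are positive because $\BK$ is positive definite. Thus $\ell=\sum_i(\log\delta_i+\varepsilon_i^2/\delta_i)$, which takes $\CO(r^2n)$ steps.
\end{proof}

\end{document}
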